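# Sharp Stability Exponents for Optimal Control with Constraints of Mixed Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how continuously the solution of an optimal control problem depends on a parameter when control constraints and state constraints of arbitrary orders act together, with no assumption on their contact sets. Following Safe Pontryagin Differentiable Programming, we move the constraints into the cost with barrier functions and differentiate the solution through an auxiliary control system. We prove three results under independence and second-order conditions. First, the optimal control is Lipschitz in the parameter in $L^p$ for some $p>2$. Second, it is Hölder in $L^\infty$ with some exponent above $2/3$. Third, both thresholds are exact. In particular, for any two distinct orders and any $p>2$, there is a strongly convex linear-quadratic problem with $C^\infty$ data whose optimal control is not Lipschitz in $L^p$, and hence not in $L^\infty$.

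## 1 Introduction

A controlled system usually has to respect several kinds of bounds at once. A vehicle, for example, has limits on acceleration, velocity and position. These are constraints of *orders* zero, one and two, where the order counts the time derivatives taken before the control appears. When the model or the task changes slightly, one needs to know how far the optimal control can move.

For control constraints alone, the control is Lipschitz in the parameter in the uniform norm [3]. With state constraints, the published theory has two gaps. First, stability results that allow arbitrary contact sets cover only orders zero and one, or a single constraint of order two. Second, these results are Lipschitz in $L^2$ but only Hölder in $L^\infty$. To our knowledge, it has not been decided whether this loss is real.

This paper closes the first gap for all combinations of orders. It also shows that the loss is real for every pair of distinct orders.

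### 1.1 Related Work

**Arbitrary contact sets.** Malanowski [5] proved Lipschitz stability in $L^2$ for control constraints combined with first-order state constraints. Dontchev and Hager [4] treated first-order state constraints by working in a set of Lipschitz functions with the $L^2$ metric. They obtained the exponent $2/3$ in $L^\infty$, which they describe as nonoptimal, and a Lipschitz bound under an additional regularity assumption on the state constraints. Malanowski [6] weakened the second-order condition. Hermant [7] proved $L^2$-Lipschitz and $L^\infty$-Hölder stability for one second-order constraint. Our passage from the linearized to the nonlinear problem uses the method of [4].

**Finitely many junctions.** Higher-order constraints are well understood when there are finitely many nondegenerate junction times [8, 9]. This hypothesis is restrictive, because contact times can accumulate at order three [10].

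**Regularity in time and discretization.** Hager [11] and Bonnans [12] showed that optimal controls are Lipschitz in time. Our Lemma D.2 is a quantitative version of this fact. Bonnans and Festa [13] improved the uniform error of the Euler scheme from order $2/3$ to order one for first-order constraints.

**Differentiation through barriers.** Jin, Mou and Pappas [1], building on [2], approximate a constrained trajectory and its derivative by those of a barrier problem. They identify the derivative with the solution of an unconstrained linear-quadratic *auxiliary control system*. Their analysis is in discrete time and assumes strict complementarity. We use their construction in continuous time as a method of proof.

**Elliptic equations and splines.** Higher integrability by reverse Hölder inequalities is standard for elliptic equations, where the phenomenon goes back to Meyers [14, 15]. Spiralling singular solutions occur in counterexamples to elliptic regularity [16]. Our estimates, which are uniform in the barrier weights, are analogous to Shadrin's knot-independent bound for spline projections [17], which we do not use.

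### 1.2 Paper Contributions

(I) Theorem 1 bounds the auxiliary control system in $L^p$, for some $p>2$, independently of its weights.

(II) Theorem 2 transfers this bound to barrier solutions and to their constrained limit.

(III) Theorem 3 proves stability of the nonlinear problem for any number of constraints of any orders. Its exponents exceed $2$ and $2/3$ even for the orders treated in [4–7].

(IV) Theorem 4 shows that neither threshold can be raised.

## 2 Problem Formulation

Consider a system with a finite-dimensional parameter $\theta$ and controls $u\in L^\infty(0,T)$:

$$
\Sigma(\theta):\quad
\begin{aligned}
&\text{cost:}&& \mathcal J=\int_0^T L(t,x,u,\theta)\,dt+L_T(x(T),\theta),\\
&\text{dynamics:}&& \dot x=f(t,x,u,\theta),\quad x(0)=x_0(\theta),\\
&\text{constraints:}&& g_i(t,x,u,\theta)\le0,\quad i=1,\dots,l.
\end{aligned}
$$

Constraint $i$ has order $q_i\ge0$ in the following sense. Put $g_i^0=g_i$. For $j<q_i$, the function $g_i^j$ is $C^1$ and independent of $u$, and $g_i^{j+1}=\partial_tg_i^j+\partial_xg_i^j\,f$. Write $h_i=g_i^{q_i}$. Constraints with $q_i\ge1$ are *state constraints*, and we assume there is at least one.

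The functions $L,L_T,f,x_0$ and $g_i^j$, $j\le q_i$, are twice differentiable in $(x,u,\theta)$. They and these derivatives are locally Lipschitz in $(t,x,u,\theta)$.

The multiplier of a state constraint is a finite measure $\mu_i$ on $(0,T]$. As in [8], we represent it by

$$
\eta_i(t)=\int_{(t,T]}\frac{(s-t)^{q_i-1}}{(q_i-1)!}\,d\mu_i(s).\tag{1}
$$

For $q_i=0$ we set $d\mu_i=\eta_i\,dt$ with $\eta_i\in L^2$. Taylor's formula gives

$$
\int\varphi\,d\mu_i=\int_0^T\eta_i\varphi^{(q_i)}dt
\quad\text{if }\varphi\in H^{q_i}\text{ and }\varphi^{(j)}(0)=0\text{ for }j<q_i.\tag{2}
$$

Let $H=L+\lambda^\top f+\eta^\top h$, where $-\dot\lambda=H_x$ and $\lambda(T)=\nabla_xL_T$. By (2), $H_u$ is the gradient in $u$ of the Lagrangian $\mathcal J+\int g\cdot d\mu$. A *KKT point* is a pair $w=(u,\eta)\in L^\infty$ with $u$ feasible, $H_u=0$, $\mu_i\ge0$ and $\int g_i\,d\mu_i=0$.

Fix a KKT point $\bar w=(\bar u,\bar\eta)$ of $\Sigma(\bar\theta)$. Along it, put $A=f_x$, $B=f_u$, $E=h_x$, $D=h_u$ and $R=H_{uu}$. For $v\in L^2$, define

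$$
\dot z=Az+Bv,\quad z(0)=0,\qquad Gv=g_xz+g_uv.\tag{3}
$$

Let $\Omega(v)$ be the second variation of the Lagrangian. We assume throughout:

- **(i)** $\bar w$ is Lipschitz in time, and the state constraints are inactive at $t=0$.
- **(ii)** At each $t$, the rows $D_i(t)$ of the active constraints are linearly independent.
- **(iii)** $R(t)\succ0$ on $[0,T]$, and $\Omega(v)>0$ for all nonzero $v$ in
$$\mathcal V=\{v\in L^2:(Gv)_i=0\ \ \bar\mu_i\text{-a.e. for all }i\}.$$

The regularity in (i) is what [11, 12] derive from conditions of this type. We assume neither strict complementarity nor any structure of the contact sets.

**Problem S.** For which $p$ and $\beta$ do (i)–(iii) guarantee nearby local solutions $u_\theta$ with

$$
\|u_\theta-u_{\theta'}\|_p\le C|\theta-\theta'|,\qquad \|u_\theta-u_{\theta'}\|_\infty\le C|\theta-\theta'|^\beta\ ?
$$

## 3 Challenges to Solve Problem S

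A natural approach is to bound the derivative of a barrier solution and then remove the barrier. This raises four questions.

1. The barrier curvature is unbounded and can concentrate on arbitrary sets. In which norms does the derivative stay bounded?
2. A logarithmic singularity is integrable in time. Does the barrier solution still stay away from the boundary?
3. The nonlinear problem is differentiable in $L^\infty$, but generally not in $L^p$. Can an $L^p$ estimate be transferred to it?
4. Does a badly behaved auxiliary system correspond to an actual unstable control problem?

Sections 4–7 answer these in turn.

## 4 The Auxiliary Control System

### 4.1 A Model Problem

By compactness, we can fix $\delta\in(0,T)$ with two properties. The state constraints are inactive on $[0,2\delta]$. The rows $D_i(t)$ of all constraints active within distance $2\delta$ of $t$ are independent, uniformly in $t$.

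Let $I_i$ be the closed $\delta$-neighborhood, in $[0,T]$, of the contact set of constraint $i$. It is a finite union of intervals of length at least $\delta$. From now on, each $\mu_i$ is carried by $I_i$.

Define

$$
S\eta=D^\top\eta+B^\top\psi,\qquad -\dot\psi=A^\top\psi+E^\top\eta,\quad\psi(T)=0.
$$

Write $y^{(\mathbf q)}=(y_i^{(q_i)})_i$. Since $(Gv)^{(\mathbf q)}=Ez+Dv$, identity (2) gives $\langle S\eta,v\rangle=\int Gv\cdot d\mu$.

Let $Y_p$ be the space of data $d=(a,b)$ with norm

$$
\|d\|_p=\|a\|_{L^p}+\sum_i\|b_i\|_{W^{q_i,p}}.
$$

The *model problem* minimizes $\int(\frac12v^\top Rv-a^\top v)\,dt$ subject to $y_i\le0$ on $I_i$, where $y=Gv-b$. Its KKT conditions are

$$
Rv+S\eta=a,\qquad\mu_i\ge0,\qquad y_i\le0\text{ on }I_i,\qquad\int y_i\,d\mu_i=0.\tag{4}
$$

### 4.2 A Bound Independent of the Weights

For bounded measurable weights $\omega_i\ge0$ that vanish outside $I_i$, consider

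$$
\overline\Sigma(\omega,d):\quad\min_{v\in L^2}\int_0^T\Big(\tfrac12v^\top Rv-a^\top v+\tfrac12\sum_i\omega_iy_i^2\Big)dt,\qquad y=Gv-b.
$$

Its optimality conditions are

$$
Rv+S\eta=a,\qquad d\mu_i=\omega_iy_i\,dt.\tag{5}
$$

**Theorem 1.** *There are $p_0>2$ and $C$, independent of $\omega$, such that for every $d\in Y_\infty$:*

*(a) System (5) has a unique solution, and $\|(v,\eta)\|_\infty\le C'\|d\|_\infty$, where $C'$ depends on $\omega$ only through a bound on $\|\omega\|_\infty$.*

*(b) $\|(v,\eta)\|_p\le C\|d\|_p$ for $p\in\{2,p_0\}$.*

The proof is in Appendix B. It uses an alternative on each time interval. If $y_i$ has at least $q_i$ zeros, its highest derivative controls the lower ones. If it has fewer, then $\mu_i$ changes sign few times, which prevents $\eta_i$ from concentrating.

## 5 Safe Barrier Approximation of the Model Problem

For $\gamma>0$, consider

$$
\min_v\int_0^T\big(\tfrac12v^\top Rv-a^\top v\big)dt-\gamma\sum_i\int_{I_i}\ln(-y_i)\,dt\tag{6}
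$$

over those $v\in L^\infty$ for which each $-y_i$ has a positive lower bound on $I_i$. The associated multipliers are $d\mu_i=\gamma\mathbf 1_{I_i}\,dt/(-y_i)$.

**Theorem 2.**

*(a) For $d\in Y_\infty$, problem (6) has a unique minimizer. The pair $\Pi_\gamma(d)=(v,\eta)$ is $C^1$ in $d$. Its derivative in a direction $d'$ solves $\overline\Sigma(\omega,d')$ with $\omega_i=\gamma\mathbf 1_{I_i}/y_i^2$.*

*(b) For $d\in Y_2$, system (4) has a unique solution $\Pi(d)=(v,\eta)$, and*

$$
\|\Pi(d)-\Pi(d')\|_p\le C\|d-d'\|_p\qquad(d,d'\in Y_p,\ p\in\{2,p_0\}).
$$

*For $d\in Y_\infty$, $\Pi_\gamma(d)\to\Pi(d)$ weakly in $L^{p_0}$ as $\gamma\to0$.*

The proof is in Appendix C. It does not identify the active set or require $\Pi$ to be differentiable.

## 6 Stability of $\Sigma(\theta)$

Let $q_*$ be the smallest order of a state constraint, and put $k=\max\{1,q_*-1\}$.

**Theorem 3.** *Under (i)–(iii), there are $\rho>0$ and $C$ such that, for all $\theta,\theta'$ near $\bar\theta$:*

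*(a) $\Sigma(\theta)$ has exactly one KKT point $w_\theta=(u_\theta,\eta_\theta)$ with $\|w_\theta-\bar w\|_\infty\le\rho$. The control $u_\theta$ is a strict local minimizer in $L^\infty$.*

*(b) $\|w_\theta-w_{\theta'}\|_{p_0}\le C|\theta-\theta'|$, with $p_0>2$ from Theorem 1.*

*(c) $\|w_\theta-w_{\theta'}\|_\infty\le C|\theta-\theta'|^\beta$, where*

$$
\beta=\frac{kp_0}{kp_0+1}>\frac{2k}{2k+1}\ge\frac23.
$$

The proof is in Appendix D. The theorem allows accumulating contact times, vanishing multipliers, and simultaneous junctions of different constraints.

## 7 Application to Integrator Chains: the Exponents Are Sharp

Consider a tracking problem on $[-1,4]$ with zero initial state, a scalar parameter, and a constant matrix $N\succ0$:

$$
\min\ \frac12\int_{-1}^4(u-r(t,\theta))^\top N^{-1}(u-r(t,\theta))\,dt,
\qquad x_i^{(q_i)}=u_i,\quad x_i\le b_i(t,\theta).\tag{7}
$$

When $q_i=0$, the constraint is the control bound $u_i\le b_i$.

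**Theorem 4.** *Let $0\le q<q'$ be integers, let $0<\alpha<1/2$, and put $k'=\max\{1,q'-1\}$. There are $N\succ0$ and orders $q_i\in\{q,q'\}$ for which the following hold.*

*(a) For some $C^\infty$ data $r,b$, the map $\theta\mapsto u_\theta$ is not Lipschitz into $L^p$ on any neighborhood of $0$, for every $p\in(1/\alpha,\infty]$.*

*(b) For some data with the smoothness of Section 2, it is not $\beta$-Hölder into $L^\infty$ on any neighborhood of $0$, for every $\beta>k'/(k'+\alpha)$.*

*In both cases, (i)–(iii) hold at $\bar\theta=0$.*

The proof is in Appendix E. It constructs a solution of an auxiliary system that spirals as it grows like $t^{-\alpha}$. The angle between a constraint value and its multiplier depends on the order. Two different orders leave enough freedom to keep both angles acute, so that all weights are nonnegative.

Letting $\alpha\to1/2$ answers Problem S. First, the values of $p$ valid for every problem are exactly $p\le2$, even if only two prescribed orders are allowed. Second, the values of $\beta$ valid for every problem are exactly $\beta\le2/3$. Any two of the orders $0,1,2$ already force this threshold. Third, for control constraints combined with state constraints of smallest order $q_*$, the exact threshold is

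$$
\frac23\quad(q_*\le2),\qquad\frac{2q_*-2}{2q_*-1}\quad(q_*\ge3).
$$

Every individual problem does strictly better than these thresholds.

## 8 Discussion

**Comparison with earlier results.** All rows below allow arbitrary contact sets.

| Result | Constraint orders | Lipschitz norm | Uniform norm |
|---|---|---|---|
| [4] | 1 | $L^2$ | exponent $2/3$ |
| [7] | one constraint of order 2 | $L^2$ | Hölder |
| Theorem 3 | any combination | $L^{p_0}$, $p_0>2$ | exponent $>2k/(2k+1)$ |
| Theorem 4 | any two distinct orders | no universal $p>2$ | not Lipschitz |

**Limitations.** The examples need two orders, so they say nothing about problems with a single order, including those of [4, 7]. They compare two perturbed parameters, and their number of constraints depends on $\alpha$. Failure of Lipschitz stability is shown for $C^\infty$ data, whereas sharpness of the Hölder exponent is shown in the class of Section 2. For pure state constraints of orders $q<q'$ with $q'\ge3$, Theorems 3 and 4 bound the Hölder threshold from both sides but do not determine it.

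## 9 Conclusions

Estimating the auxiliary control system independently of its barrier weights gives a stability theorem for constraints of all orders and arbitrary contact sets. Singular solutions of the same system show that the thresholds $2$ and $2/3$ are exact. Thus independence of the constraints and strong convexity do not imply Lipschitz stability in the uniform norm.

# Appendix

## A Preliminary Estimates

Positive constants $c,C$ may change from line to line. Put $N=DR^{-1}D^\top$. If $Rv+S\eta=a$ and $y=Gv-b$, eliminating $v$ gives

$$
y^{(\mathbf q)}=-N\eta+F_0,\qquad F_0=Ez+DR^{-1}(a-B^\top\psi)-b^{(\mathbf q)}.\tag{8}
$$

Here $\|z\|_\infty+\|\psi\|_\infty\le C\|(v,\eta)\|_2$.

A *window* is an open interval $U$ of length $\delta$ centered in $[0,T]$. Let $J(U)=\{i:I_i\cap U\ne\emptyset\}$. For $J\subset J(U)$, the principal block $N_J$ satisfies $N_J\succeq cI$ on $U\cap[0,T]$. Extend $\eta$ by zero beyond $T$. For $i\notin J(U)$, the function $\eta_i$ is a polynomial of degree less than $q_i$ on $U\cap[0,\infty)$, and is zero if $q_i=0$.

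**Lemma A.1.** *For signed multipliers carried by the sets $I_i$,*

$$
\|\eta\|_2\le C\|S\eta\|_2,\qquad\Big|\int b\cdot d\mu\Big|\le C\|d\|_2\|\eta\|_2.
$$

*If $q_i\ge1$ and $\mu_i\ge0$, then $\eta_i$ is nonincreasing and*

$$
\mu_i(I_i)+\|\eta_i\|_{W^{q_i-1,\infty}}\le C\|\eta_i\|_2.\tag{9}
$$

*Proof.* Take the window centered at $t$. For $i\notin J(U)$, equivalence of norms on polynomials gives $|\eta_i(t)|\le C\int_t^T|\eta|$. The same bound holds for $|\psi(t)|$. Independence of the remaining rows gives

$$
|\eta(t)|\le C|S\eta(t)|+C\int_t^T|\eta|.
$$

Gronwall's inequality proves the first estimate.

For the second, multiply each state component of $b$ by a cutoff that vanishes near $0$ and equals one on $[\delta,T]$, and apply (2). Finally, (1) gives $\eta_i\ge c\,\mu_i(I_i)$ on $[0,\delta/2]$. It also gives monotonicity and bounds the derivatives of order less than $q_i$ by $C\mu_i(I_i)$. ∎

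**Lemma A.2.** *Let $q\ge1$ and $\eta\in W^{q,\infty}(-2,2)$. Let $y$ be continuous with fewer than $q$ zeros in $(-2,2)$. If $(-1)^q\eta^{(q)}y\ge0$, then*

$$
\|\eta\|_{L^\infty(-3/2,3/2)}\le C_q\|\eta\|_{L^1(-2,2)}.
$$

*Proof.* List the sign changes of $y$, and add points of $(2,3)$ to obtain distinct nodes $\tau_1,\dots,\tau_{q-1}$. Put $P(t)=\prod_j(t-\tau_j)$. Then $\eta^{(q)}P$ has one sign almost everywhere.

Fix $|s|<3/2$ and let $\varphi(t)=(t-s)_+^{q-1}$, meaning $\mathbf 1_{t>s}$ if $q=1$. Let $P_0$ be its interpolating polynomial of degree at most $q-2$ at the nodes, with $P_0=0$ if $q=1$. The interpolation error is

$$
Z(t)=\varphi(t)-P_0(t)=P(t)\,\varphi[\tau_1,\dots,\tau_{q-1},t].
$$

The divided difference lies in $[0,1]$, because $0\le\varphi^{(q-1)}\le(q-1)!$. Hence $|Z|\le|P|\le5^{q-1}$ on $(-2,2)$. In particular, the coefficients of $P_0$ are bounded in terms of $q$.

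Take $0\le\chi\in C_c^\infty(-2,2)$ equal to one on $[-3/2,3/2]$. The distribution $(\chi Z)^{(q)}$ is $(q-1)!$ times the Dirac mass at $s$, plus a function bounded by $C_q$. Therefore

$$
(q-1)!\,|\eta(s)|\le\Big|\int\eta^{(q)}\chi Z\Big|+C_q\|\eta\|_1
\le\Big|\int\eta^{(q)}\chi P\Big|+C_q\|\eta\|_1.
$$

Integrating by parts bounds the last integral by $C_q\|\eta\|_1$. ∎

We also use Gehring's lemma in the following form [15, Chapter V]. Write $\langle\cdot\rangle_Q$ for the average over $Q$.

**Lemma A.3.** *Let $\phi\in L^2(U)$ and $F\in L^\infty(U)$. Suppose that*

$$
\langle|\phi|^2\rangle_Q\le C_0\big(\langle|\phi|\rangle_{2Q}^2+\langle|F|^2\rangle_{2Q}\big)
$$

*for all intervals with $2Q\subset U$. There is $p_0>2$, depending only on $C_0$, such that for every $U'\Subset U$,*

$$
\|\phi\|_{L^{p_0}(U')}\le C(C_0,U,U')\big(\|\phi\|_{L^2(U)}+\|F\|_{L^{p_0}(U)}\big).
$$

## B Proof of Theorem 1

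### B.1 The $L^2$ Bound and Claim (a)

Strong convexity gives a unique minimizer in $L^2$, characterized by (5). Since $\int y\cdot d\mu\ge0$,

$$
\langle Rv,v\rangle\le\langle a,v\rangle-\int b\cdot d\mu.
$$

Lemma A.1 gives $\|\eta\|_2\le C(\|a\|_2+\|v\|_2)$. It follows that $\|v\|_2^2\le C\|d\|_2(\|d\|_2+\|v\|_2)$, which proves (b) for $p=2$.

For a state constraint, (1) and (5) give $\|\eta_i\|_\infty\le C\|\omega\|_\infty\|d\|_2$. For $q_i=0$, substitute $\eta_i=\omega_i(D_iv+E_iz-b_i)$ into (5). This bounds

$$
\Big(R+\sum_{q_i=0}\omega_iD_i^\top D_i\Big)v
$$

in $L^\infty$ by $C'\|d\|_\infty$. The matrix is at least $R$, and (a) follows.

### B.2 Proof of Claim (b)

Fix a window $U$ and put $J=J(U)$. Absorb the polynomial components of $\eta$ into the forcing in (8). By Section B.1,

$$
y_J^{(\mathbf q)}=-N_J\eta_J+F,\qquad\|F\|_p\le C\|d\|_p\quad(2\le p\le\infty).\tag{10}
$$

Moreover, $(-1)^{q_i}\eta_i^{(q_i)}y_i=\omega_iy_i^2\ge0$.

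These relations extend to any part of $U$ outside $[0,T]$. There we set $\eta_J=F=0$ and $N_J=I$. Beyond $T$, continue $y_i$ by its Taylor polynomial of degree $q_i-1$, or by zero if $q_i=0$. The function $\eta_i$ remains in $W^{q_i,\infty}$ by (1). If $U$ contains negative times, then $J$ contains only constraints of order zero, and we continue $y_J$ by zero.

Let $2Q\subset U$. Rescale time so that $Q=(-1,1)$, and rescale each $y_i$ to preserve (10). Put

$$
M=\|\eta_J\|_{L^1(2Q)}+\|F\|_{L^2(2Q)},
$$

so that $\|y_J^{(\mathbf q)}\|_{L^1(2Q)}\le CM$. Take $\chi\in C_c^\infty(-3/2,3/2)$ with $0\le\chi\le1$ and $\chi=1$ on $Q$. We claim that

$$
\int\chi\,\eta_i\,y_i^{(q_i)}\ge-CM^2\qquad(i\in J).\tag{11}
$$

*Case 1: $q_i=0$.* The integrand is nonnegative.

*Case 2: $y_i$ has fewer than $q_i$ zeros in $2Q$.* Lemma A.2 gives $|\eta_i|\le CM$ on the support of $\chi$, which proves (11).

*Case 3: $q_i\ge1$ and $y_i$ has at least $q_i$ zeros in $2Q$.* By Rolle's theorem, each $y_i^{(j)}$ with $j<q_i$ vanishes somewhere. Hence $|y_i^{(j)}|\le CM$ for these $j$. Integration by parts gives

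$$
\int\eta_i(\chi y_i)^{(q_i)}=\int\chi\,(-1)^{q_i}\eta_i^{(q_i)}y_i\ge0.
$$

In the Leibniz expansion on the left, each term containing a derivative of $\chi$ is bounded by $CM^2$. This proves (11).

Summing (11) and using (10) yields

$$
c\int\chi|\eta_J|^2\le\int\chi\,\eta_J\cdot F+CM^2.
$$

Thus $\int_Q|\eta_J|^2\le CM^2$. This is the hypothesis of Lemma A.3, with a constant independent of $\omega$. Cover $[0,T]$ by the middle halves of finitely many windows to obtain $\|\eta\|_{p_0}\le C\|d\|_{p_0}$. The bound on $v=R^{-1}(a-S\eta)$ follows. ∎

## C Proof of Theorem 2

### C.1 Proof of Claim (a)

The stationarity equation of (6) is $Rv+S\eta=a$ with $d\mu_i=\gamma\mathbf 1_{I_i}dt/(-y_i)$. By strict convexity, any solution is the unique minimizer. The equation is $C^1$ on its open domain in $L^\infty\times Y_\infty$, and its linearization is (5) with the stated weights. Theorem 1(a) and the implicit function theorem therefore give a local $C^1$ solution map near every solution.

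One solution is explicit. Take $v=0$, $b_i=1$, $d\mu_i=\gamma\mathbf 1_{I_i}dt$ and $a=S\eta$. Call these data $d_\gamma$. Continue this solution along the segment from $d_\gamma$ to $d$. We show that it cannot approach the boundary. Constants in this paragraph and the next two may depend on $\gamma$ and $d$.

Theorem 1(b) bounds $(v,\eta)$ in $L^2$ along the continuation. By (9), the state components of $\eta$ are bounded. At a time $t$, let $J=\{i:q_i=0,\ t\in I_i\}$. Equation (8) gives $y_J=-N_J\eta_J+O(1)$, while $\eta_iy_i=-\gamma$. Hence $\eta_J^\top N_J\eta_J\le C+C|\eta_J|$. Thus $\eta$ and $v$ are bounded in $L^\infty$, and $-y_i=\gamma/\eta_i\ge c$ on $I_i$ for $q_i=0$.

For a state constraint, $y_i$ is now uniformly Lipschitz, and (9) gives $\int_{I_i}dt/(-y_i)\le C$. If $-y_i$ takes the value $s>0$ on $I_i$, this integral is at least $\int_0^{\delta/2}d\tau/(s+C\tau)$. Therefore $s\ge c$.

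The weights are consequently bounded along the continuation. Theorem 1(a) bounds its derivative in $L^\infty$. The solution therefore has a strictly feasible limit at any endpoint, and the continuation reaches $d$.

### C.2 Proof of Claim (b)

Two solutions of (4), possibly with different data, satisfy

$$
\int(y_i-y_i')\,d(\mu_i-\mu_i')\ge0.\tag{12}
$$

For equal data this gives $\langle R(v-v'),v-v'\rangle\le0$. Uniqueness follows, using Lemma A.1 for $\eta$.

Integrating Theorem 1(b) along a segment gives

$$
\|\Pi_\gamma(d)-\Pi_\gamma(d')\|_p\le C\|d-d'\|_p,\qquad p\in\{2,p_0\},\tag{13}
$$

uniformly in $\gamma$. Taking $d'=d_\gamma$ bounds $\Pi_\gamma(d)$ for $\gamma\le1$.

Along a subsequence $\gamma\to0$, the pairs converge weakly in $L^{p_0}$. By (9), we may also assume that the state multipliers converge weakly as measures. The limit satisfies the first three conditions in (4). Weak lower semicontinuity gives

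$$
\begin{aligned}
0\le-\int y\cdot d\mu
&=\int b\cdot d\mu-\langle a,v\rangle+\langle Rv,v\rangle\\
&\le\liminf_{\gamma\to0}\Big(-\int y_\gamma\cdot d\mu_\gamma\Big)
=\lim_{\gamma\to0}\gamma\sum_i|I_i|=0.
\end{aligned}
$$

Hence the limit solves (4). Uniqueness gives convergence of the whole family, and (13) passes to the limit.

Finally, $Y_\infty$ is dense in $Y_p$. The Lipschitz estimate extends $\Pi$ to $Y_p$, and the same limiting argument preserves (4). ∎

## D Proof of Theorem 3

### D.1 Two Properties of the Model Problem

We write $\Delta$ for the difference between two solutions or their data.

**Lemma D.1.** *For data in $Y_\infty$ and almost every $t$,*

$$
|\Delta\Pi(t)|\le C\|\Delta d\|_\infty+C\sum_{q_i\ge1}|\Delta\eta_i(t)|.
$$

*Also, $\|\Pi(d)\|_\infty\le C\|d\|_\infty$.*

*Proof.* Let $J=\{i:q_i=0,\ t\in I_i\}$. Pointwise complementarity gives $\Delta\eta_J\cdot\Delta y_J\ge0$. Insert (8), and use $N_J\succeq cI$ and Theorem 2(b). This bounds $\Delta\eta_J(t)$, and (4) then bounds $\Delta v(t)$. The last assertion follows from $\Pi(0)=0$ and (9). ∎

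Put $\|d\|_{\rm Lip}=\|a\|_{W^{1,\infty}}+\sum_i\|b_i\|_{W^{q_i+1,\infty}}$.

**Lemma D.2.** *Suppose the solution $\Pi(d)$ satisfies $y_i\le0$ near every boundary point of $I_i$ in $(0,T)$. Then $\|\Pi(d)\|_{W^{1,\infty}}\le C\|d\|_{\rm Lip}$.*

*Proof.* By homogeneity, assume $\|d\|_{\rm Lip}=1$. Lemma D.1 and (9) bound $v$ and $\eta$. They also bound the Lipschitz constants of $z$, $\psi$, and all $\eta_i$ with $q_i\ge2$.

Fix $t_0\in(0,T)$ and let $J=\{i:q_i\le1,\ t_0\in I_i\}$. Near $t_0$, we have $y_J\le0$, and the other $\eta_i$ of order at most one are constant. Thus

$$
\nu:=y_J^{(\mathbf q)}=-N_J\eta_J+F,\qquad\operatorname{Lip}F\le C.
$$

The order-one components of $\eta_J$ are monotone. The order-zero components satisfy

$$
(\eta_i(t)-\eta_i(s))(\nu_i(t)-\nu_i(s))\ge0
$$

for $s,t$ outside a null set. Their increments are therefore bounded by $C|t-s|$ plus a constant times the order-one increments. So $\eta_J$ and $\nu$ have representatives of bounded variation.

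Write $[\cdot]$ for a jump. For order zero, $[\eta_i][\nu_i]\ge0$. For order one, $[\eta_i]\ne0$ implies that $[\eta_i]<0$ and that $y_i$ has a local maximum, so $[\nu_i]\le0$. Since $[\nu]=-N_J[\eta_J]$, summing these products shows that there are no jumps.

By the coarea formula, the variation measure of a continuous function of bounded variation gives no mass to any level set. For order zero, complementarity then shows that $d\eta_i$ is concentrated on $\{\nu_i=0\}$. The same holds for order one, because $\dot y_i=0$ at contact points. Hence $d\eta_i$ and $d\nu_i$ are mutually singular.

Denote densities with respect to $\sigma=dt+|d\eta_J|$ by primes. Then

$$
\eta_J'\cdot\nu'=0,\qquad\nu'=-N_J\eta_J'+(\dot F-\dot N_J\eta_J)\frac{dt}{d\sigma}.
$$

It follows that $|\eta_J'|\le C\,dt/d\sigma$. Thus $\eta$ is Lipschitz, and so is $v=R^{-1}(a-S\eta)$. ∎

### D.2 The Linearized Problem

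The second variation is $\Omega(v)=\langle(R+K)v,v\rangle$, where

$$
Kv=H_{ux}z+B^\top\pi,\qquad-\dot\pi=A^\top\pi+H_{xx}z+H_{xu}v,\quad\pi(T)=\nabla_x^2L_T\,z(T).
$$

The operator $K$ is bounded from $L^2$ to $H^1$ and from $L^\infty$ to $W^{1,\infty}$. In particular, it is compact on $L^2$. Condition (iii) has the following consequence:

$$
\text{no sequence satisfies}\quad\|v_n\|_2=1,\quad v_n\rightharpoonup v\in\mathcal V,\quad\limsup\Omega(v_n)\le0.\tag{14}
$$

Indeed, lower semicontinuity would give $v=0$. Compactness would then give $\langle Rv_n,v_n\rangle\to0$.

The linearized KKT system is

$$
(v,\eta)=\Pi(a-Kv,b).\tag{15}
$$

It has the solution $(0,\bar\eta)$ for $\bar d=(S\bar\eta,-\bar g)$, where $\bar g$ is the constraint function along the reference trajectory.

**Lemma D.3.** *There is an $L^2$ neighborhood of $(0,\bar\eta)$ in which any two solutions of (15) satisfy $\|\Delta(v,\eta)\|_2\le C\|\Delta d\|_2$. For every $d$ near $\bar d$ in $Y_2$, this neighborhood contains a solution.*

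*Proof.* By Lemma A.1, it suffices to estimate $\Delta v$. If the estimate fails, there are pairs of solutions converging to $(0,\bar\eta)$ with $\epsilon_n=\|\Delta v_n\|_2>0$ and $\|\Delta d_n\|_2=o(\epsilon_n)$. Then $\|\Delta\eta_n\|_2=O(\epsilon_n)$, and (12) gives

$$
\Omega(\Delta v_n)\le\langle\Delta a_n,\Delta v_n\rangle-\int\Delta b_n\cdot d\Delta\mu_n=o(\epsilon_n^2).
$$

Pass to a subsequence with $\Delta v_n/\epsilon_n\rightharpoonup v$. The functions $\hat y_n=\Delta y_n/\epsilon_n$ converge to $Gv$ weakly in $L^2$, and uniformly in the state components.

For a state constraint, $\hat y_{n,i}\ge0$ on $\operatorname{supp}\mu_{n,i}$ and $\hat y_{n,i}\le0$ on $\operatorname{supp}\mu'_{n,i}$. Both measures converge weakly to $\bar\mu_i$, by (2) and (9). Every point of $\operatorname{supp}\bar\mu_i$ is therefore a limit of points from each support. Hence $(Gv)_i=0$ there.

For order zero, $\hat y_{n,i}\min(\eta_{n,i},\eta'_{n,i})=0$. The minimum converges strongly to $\bar\eta_i$, so $(Gv)_i\bar\eta_i=0$. Thus $v\in\mathcal V$, contradicting (14).

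For existence, let $\Pi_v$ be the first component of $\Pi$, and define

$$
\Theta(a,b)=(a+K\Pi_v(a,b),\,b)\qquad\text{on }Y_2.
$$

Then $\Pi(d)$ solves (15) with data $\Theta(d)$. The estimate just proved makes $\Theta$ injective near its fixed point $\bar d$. Schauder's invariance of domain theorem [18] states that an injective map of the form identity plus a continuous compact map, on an open subset of a Banach space, has open image. Applying it to $\Theta$ completes the proof. ∎

### D.3 Existence and Uniqueness in Claim (a)

For $w=(u,\eta)$ near $\bar w$ in $L^\infty$, solve the state and costate equations and define

$$
\mathcal R(w,\theta)=\big((R+K)(u-\bar u)+S\eta-H_u,\ \ G(u-\bar u)-g\big).
$$

We work within distance $\rho$ of $(\bar w,\bar\theta)$. For small $\rho$, constraint $i$ is strictly satisfied outside $I_i$. Hence $w$ is a KKT point exactly when $(u-\bar u,\eta)$ solves (15) with data $\mathcal R(w,\theta)$. Note that $\mathcal R(\bar w,\bar\theta)=\bar d$.

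With constants independent of small $\rho$,

$$
\|\Delta\mathcal R\|_p\le C\rho\|\Delta w\|_p+C|\Delta\theta|\qquad(2\le p\le\infty),\tag{16}
$$

$$
\|\mathcal R(w,\theta)\|_{\rm Lip}\le C+C\rho\operatorname{Lip}w.\tag{17}
$$

For (16), the derivative of $(H_u,h)$ in $w$ is a multiplication operator plus an integral operator with bounded kernel. Its coefficients differ from their reference values by $O(\rho)$, and $\mathcal R$ subtracts the reference derivative. Also, $g^{(\mathbf q)}=h$, and the initial values of the lower derivatives depend only on $\theta$.

For (17), the pointwise parts of $\mathcal R$ are $R(u-\bar u)+D^\top\eta-H_u$ and $D(u-\bar u)-h$. Their derivatives in $(u,\eta)$ are $O(\rho)$, and they are Lipschitz in $(t,x,\lambda)$. The functions $x,\lambda$ and all remaining terms have bounded Lipschitz constants in time.

Fix $\rho$ small enough that Lemma D.3 applies and the terms $C\rho$ below are at most $1/2$. Consider

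$$
\mathcal B=\{w:\|w-\bar w\|_2\le\epsilon,\ \operatorname{Lip}w\le\Lambda\}.
$$

This set is complete in $L^2$. For fixed $\Lambda\ge\operatorname{Lip}\bar w$, it shrinks to $\bar w$ in $L^\infty$ as $\epsilon\to0$.

For $w\in\mathcal B$, solve (15) with data $\mathcal R(w,\theta)$ by Lemma D.3. Call the solution $(v,\tilde\eta)$ and put $\mathcal Tw=(\bar u+v,\tilde\eta)$. By (16), $\mathcal T$ is a $1/2$-contraction in $L^2$. It preserves the bound $\|w-\bar w\|_2\le\epsilon$ when $\theta$ is close enough to $\bar\theta$.

It remains to preserve the Lipschitz bound. The state components of $\tilde\eta$ are monotone and $L^2$-close to continuous functions. As $\epsilon\to0$, they are therefore uniformly close to those of $\bar\eta$ on compact subsets of $(0,T)$. Lemma D.1 and (16) show that $v$ is uniformly small on those subsets. Since $\bar g_i<0$ at the finitely many boundary points of $I_i$ in $(0,T)$, the hypothesis of Lemma D.2 holds.

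Lemma D.1 also bounds $\|v\|_\infty$, and hence $\|Kv\|_{W^{1,\infty}}$. Lemma D.2 and (17) now give

$$
\operatorname{Lip}(\mathcal Tw)\le C+C\rho\Lambda.
$$

Choose $\Lambda$ large, then $\epsilon$ small, and then $\theta$ close to $\bar\theta$. The contraction maps $\mathcal B$ into itself, and its fixed point is $w_\theta$.

Lemma D.3 and (16) apply to any two KKT points in the $\rho$-neighborhood. They give uniqueness and

$$
\|w_\theta-w_{\theta'}\|_2\le C|\theta-\theta'|.\tag{18}
$$

### D.4 Proof of Claims (b) and (c)

Theorem 2(b), applied to (15), and estimate (16) give

$$
\|\Delta w\|_{p_0}\le C\rho\|\Delta w\|_{p_0}+C|\Delta\theta|+C\|\Delta u\|_2.
$$

Together with (18), this proves (b).

Each state component of $\eta_\theta$ is bounded in $W^{k,\infty}$. This follows from $w_\theta\in\mathcal B$ if $k=1$, and from (9) otherwise. The Gagliardo–Nirenberg inequality

$$
\|\phi\|_\infty\le C\|\phi\|_{p_0}^{\beta}\|\phi\|_{W^{k,\infty}}^{1-\beta},\qquad\beta=\frac{kp_0}{kp_0+1},
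$$

gives $\|\Delta\eta_i\|_\infty\le C|\Delta\theta|^\beta$ for $q_i\ge1$. Lemma D.1 and (16) then give

$$
\|\Delta w\|_\infty\le C\rho\|\Delta w\|_\infty+C|\Delta\theta|^\beta,
$$

which proves (c).

### D.5 Local Optimality in Claim (a)

Suppose the assertion fails. Then there are $\theta_n\to\bar\theta$ and feasible controls $u_n'\ne u_n:=u_{\theta_n}$ with $\|u_n'-u_n\|_\infty\to0$ and $\mathcal J(u_n')\le\mathcal J(u_n)$. Put $\epsilon_n=\|u_n'-u_n\|_2$ and $v_n=(u_n'-u_n)/\epsilon_n$. We may assume $v_n\rightharpoonup v$.

Let $g_n,g_n'$ be the corresponding constraint functions. Expanding the Lagrangian at $u_n$ gives

$$
\mathcal J(u_n')-\mathcal J(u_n)+\int g_n'\cdot d\mu_n=\tfrac12\epsilon_n^2\big(\Omega(v_n)+o(1)\big).
$$

Both the cost difference and the integral are nonpositive. Thus $\limsup\Omega(v_n)\le0$ and $\int|g'_{n,i}|\,d\mu_{n,i}=O(\epsilon_n^2)$.

We have $g_{n,i}=0$ almost everywhere for $\mu_{n,i}$. Also, $(g'_{n,i}-g_{n,i})/\epsilon_n=(Gv_n)_i+o(1)$ in $H^{q_i}$. Hence $\int|(Gv_n)_i|\,d\mu_{n,i}\to0$.

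Pass to the limit, using uniform convergence for state constraints and weak lower semicontinuity for order zero. This gives $\int|(Gv)_i|\,d\bar\mu_i=0$. Thus $v\in\mathcal V$, contradicting (14). ∎

## E Proof of Theorem 4

### E.1 A Singular Solution of the Auxiliary System

Say that a smooth function $\phi$ on $(0,\infty)$ has *degree* $s$ if $|\phi^{(j)}(t)|\le C_jt^{s-j}$ for all $j\ge0$. In this appendix we identify multipliers with their densities.

**Lemma E.1.** *There are $N\succ0$, orders $q_i\in\{q,q'\}$, a constant $c_0>0$, and functions $\eta_i,y_i$ of degrees $-\alpha$ and $q_i-\alpha$ such that*

$$
y^{(\mathbf q)}=-N\eta,\qquad|\eta|\ge c_0t^{-\alpha},\qquad\mu_i:=(-1)^{q_i}\eta_i^{(q_i)}\ge0,
$$

*and $y_i\ge c_0t^{q_i-\alpha}$ wherever $\mu_i>0$.*

*Proof.* Identify $\mathbb C$ with $\mathbb R^2$ and write $\langle\cdot,\cdot\rangle$ for its real inner product. Put $\zeta=\alpha+\mathrm i\xi$ and

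$$
P_j=\prod_{s=0}^{j-1}(s+\zeta)(s+1-\zeta).
$$

The factor with index $s$ equals

$$
s(s+1)+\alpha(1-\alpha)+\xi^2+\mathrm i\xi(1-2\alpha).
$$

Choose $\xi>0$ so large that every factor has argument in $(0,\pi/q')$. Then $P_{q'}/P_q$ is not real. The real-linear functionals $z\mapsto\operatorname{Re}(zP_q)$ and $z\mapsto\operatorname{Re}(zP_{q'})$ are therefore independent. Hence there are $z_q,z_{q'}\in\mathbb C$ with

$$
z_q+z_{q'}=-1,\qquad\operatorname{Re}(z_qP_q)=\operatorname{Re}(z_{q'}P_{q'})=1.
$$

For $j\in\{q,q'\}$, define

$$
X_j(t)=\frac{t^{j-\zeta}}{\prod_{s=1}^j(s-\zeta)},\qquad M_j(t)=(-1)^j\frac{d^j}{dt^j}\big(z_jt^{-\zeta}\big).
$$

Then $X_j^{(j)}=t^{-\zeta}$ and $M_j/X_j=z_jP_jt^{-2j}$. Thus $M_j$ and $X_j$ make a constant acute angle.

Choose a sufficiently fine set $\mathcal D$ of equally spaced unit vectors. There are smooth functions $\varrho_e\ge0$ on the unit circle, supported as close to $e$ as required, such that

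$$
\sum_{e\in\mathcal D}\varrho_e(w)\,e=w\qquad(|w|=1).
$$

To obtain them, express $w$ as a nonnegative combination of its two neighbors in $\mathcal D$. Average the coefficients over small rotations with a smooth even probability kernel. Then divide by the mean cosine of that kernel.

Introduce one constraint $i=(j,e)$ for each $j\in\{q,q'\}$ and $e\in\mathcal D$. Put

$$
q_i=j,\qquad e_i=e,\qquad\mu_i=|M_j|\,\varrho_e(M_j/|M_j|).
$$

The function $\mu_i$ has degree $-\alpha-q_i$. By the acute angle, $\langle e_i,X_{q_i}\rangle\ge ct^{q_i-\alpha}$ wherever $\mu_i>0$.

Define $\eta_i$ by (1) with $T=\infty$, or by $\eta_i=\mu_i$ if $q_i=0$. The integrals converge because $\alpha>0$, and $\eta_i$ has degree $-\alpha$. Moreover,

$$
\sum_ie_i\eta_i=(z_q+z_{q'})t^{-\zeta}=-t^{-\zeta},
$$

which gives the lower bound on $|\eta|$.

Let $\mathcal I$ denote integration from $0$. Set

$$
N=\big(\langle e_i,e_{i'}\rangle\big)_{i,i'}+\varepsilon I,\qquad y_i=\langle e_i,X_{q_i}\rangle-\varepsilon\,\mathcal I^{q_i}\eta_i.
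$$

Then $N\succ0$ and $y^{(\mathbf q)}=-N\eta$. The function $\mathcal I^{q_i}\eta_i$ has degree $q_i-\alpha$. For small $\varepsilon>0$, the required positivity of $y_i$ therefore persists. ∎

### E.2 Realization by Constrained Problems

The KKT conditions of (7) consist of $u+N\eta=r$, feasibility, nonnegativity of the multipliers, and complementarity. For fixed $b$, the solution is the projection of $r$ onto a closed convex set in the $N^{-1}$-weighted $L^2$ norm. It is therefore Lipschitz in $r$ in $L^2$, with a constant depending only on $N$.

Fix the following smooth functions:

- $0\le\chi\le1$, equal to one on $(-\infty,5/4]$ and zero on $[7/4,\infty)$;
- $\varphi\ge0$, supported in $(1,2)$ and equal to one on $[5/4,7/4]$;
- $\Psi(s)\ge\max(s,0)$, equal to $s$ for $s\ge c_0$;
- $b_i^0\ge0$, equal to one at $t=-1$ and zero for $t\ge0$.

For $0<\ell<1/4$, put

$$
\kappa_1(t)=\big(1-\chi(t/(2\ell))\big)\chi(t),\qquad\kappa_2(t)=\big(1-\chi(t/\ell)\big)\chi(t/2).
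$$

The function $\kappa_1$ is supported in $(2\ell,2)$ and equals one on $[4\ell,1]$. The function $\kappa_2$ is supported in $(\ell,4)$ and equals one on $[2\ell,2]$. Using Lemma E.1 and extending by zero, define

$$
v^\ell=(\kappa_1y)^{(\mathbf q)},\qquad b_i^\ell=\kappa_1\,t^{q_i-\alpha}\,\Psi(t^{\alpha-q_i}y_i).
$$

Then $b_i^\ell\ge\max(0,\kappa_1y_i)$, and $b_i^\ell=\kappa_1y_i$ wherever $\mu_i>0$.

The function $(-1)^{q_i}(\kappa_2\eta_i)^{(q_i)}$ differs from $\kappa_2\mu_i\ge0$ only on $[5\ell/4,7\ell/4]\cup[5/2,7/2]$. The difference is $O(t^{-\alpha-q_i})$. For a sufficiently large constant $C_1$, independent of $\ell$, the function

$$
m_i^\ell=C_1\big(\ell^{-\alpha-q_i}\varphi(t/\ell)+\varphi(t/2)\big)
$$

therefore satisfies $m_i^\ell+(-1)^{q_i}(\kappa_2\eta_i)^{(q_i)}\ge0$. Its support is disjoint from that of $\kappa_1$.

Let $\hat\eta^\ell$ represent $m^\ell$ as in (1), on $[-1,4]$. We have

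$$
\|\hat\eta^\ell\|_{W^{1,\infty}}+\sum_i\|b_i^\ell\|_{W^{q_i+1,\infty}}\le C\ell^{-\alpha-k'}.\tag{19}
$$

Indeed, the bound is $C\ell^{-\alpha-1}$ for $b_i^\ell$ and for components $\hat\eta_i^\ell$ with $q_i\le1$. For $q_i\ge2$, it follows from $\int m_i^\ell\le C\ell^{1-\alpha-q_i}$.

The residual $v^\ell+N\kappa_2\eta$ vanishes on $[4\ell,1]$. Write it as $a^{\rm out}+a^\ell$. Here $a^{\rm out}$ is smooth, supported in $[1,4]$, and independent of $\ell$. The function $a^\ell$ is supported in $[\ell,4\ell]$ and is bounded by $C\ell^{-\alpha}$.

For $\epsilon>0$, take the obstacle $b=b^0+\epsilon b^\ell$. The support and sign properties above verify the following two KKT points:

$$
\begin{aligned}
r&=\epsilon N\hat\eta^\ell:&&u=0,&&\text{multiplier }\epsilon\hat\eta^\ell;\\
r&=\epsilon(N\hat\eta^\ell+a^{\rm out}+a^\ell):&&u=\epsilon v^\ell,&&\text{multiplier }\epsilon(\hat\eta^\ell+\kappa_2\eta).
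\end{aligned}
$$

Let $u^*$ be the solution for $r=\epsilon(N\hat\eta^\ell+a^{\rm out})$. The projection estimate gives

$$
\|u^*-\epsilon v^\ell\|_2\le C\epsilon\ell^{1/2-\alpha}.
$$

If $M\ge4$ and $2M\ell\le1$, then $v^\ell=-N\eta$ on $[M\ell,2M\ell]$. Its $L^2$ norm there is at least $c(M\ell)^{1/2-\alpha}$. Since $\alpha<1/2$, we can fix $M$, independently of $\ell$, so that this is at least twice $C\ell^{1/2-\alpha}$. The triangle inequality and Hölder's inequality on this interval give, for small $\ell$,

$$
\|u^*\|_p\ge c\,\epsilon\,\ell^{1/p-\alpha}\qquad(2\le p\le\infty).\tag{20}
$$

### E.3 Proof of Claims (a) and (b)

For $n\ge2$, let $\ell_n=2^{-n^3}$, $\theta_n=\frac32\,2^{-n}$ and $0<s_n\le\ell_n$. Define

$$
r(t,\theta)=\sum_{n\ge2}2^{-n^2}\varphi(2^n\theta)\big[s_nN\hat\eta^{\ell_n}(t)+(\theta-\theta_n)a^{\rm out}(t)\big],
$$

$$
b(t,\theta)=b^0(t)+\sum_{n\ge2}2^{-n^2}\varphi(2^n\theta)\,s_nb^{\ell_n}(t).
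$$

At $\theta=0$, the control and multipliers are zero. Conditions (i)–(iii) hold because $b_i^0(-1)=1$, $D=I$, and the cost is strongly convex.

At $\theta_n$ and $\theta_n+s_n$, only the $n$th terms are present, and their cutoff equals one. Section E.2, with $\epsilon=2^{-n^2}s_n$, identifies the two solutions as $0$ and $u^*$. For large $n$, (20) gives

$$
\|u_{\theta_n+s_n}-u_{\theta_n}\|_p\ge c\,2^{-n^2}s_n\,\ell_n^{1/p-\alpha}.\tag{21}
$$

For (a), choose $s_n$ so small that $s_n(\|\hat\eta^{\ell_n}\|_{C^n}+\|b^{\ell_n}\|_{C^n})\le1$. Since $\sum_n2^{jn-n^2}<\infty$ for every $j$, both series converge with all derivatives. Dividing (21) by $s_n$ gives the lower bound $c\,2^{n^3(\alpha-1/p)-n^2}$. This tends to infinity when $p>1/\alpha$.

For (b), choose $s_n=\ell_n^{k'+\alpha}$. By (19), all $\theta$-derivatives of the series converge uniformly, in $W^{1,\infty}$ for $r$ and in $W^{q_i+1,\infty}$ for $b_i$. Thus the data have the smoothness of Section 2. Taking $p=\infty$ in (21) gives

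$$
\frac{\|u_{\theta_n+s_n}-u_{\theta_n}\|_\infty}{s_n^\beta}\ge c\,2^{\,n^3(\beta(k'+\alpha)-k')-n^2}.
$$

This tends to infinity when $\beta>k'/(k'+\alpha)$. ∎
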